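\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\dd}{\bm{d}}
\newcommand{\barw}{\overline{\bm{w}}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Bias of Homotopic Gradient Descent for the Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hinge loss of a linearly separable dataset has many minimizers, and the training algorithm determines which one is found. Molitor, Needell and Ward showed that an averaged subgradient method with decreasing regularization finds the minimizer of least norm, at an explicit rate. Their proof tracks the minimizers of the regularized problems. Here, we prove the same theorem, with the same constants and for the full range of parameters, by comparing each iterate directly with the limit. The argument reduces to a contraction by a factor of four in each outer iteration.
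\end{abstract}

\section{Introduction}

When many classifiers fit the training data, the choice among them is made by the optimization method. For the logistic loss on separable data, gradient descent selects the direction of maximal margin \cite{Soudry}. For the hinge loss, plain subgradient descent can stop at any point of zero loss, so some regularization is needed to reach the hard-margin support vector machine (SVM) solution $\w^*$. Every regularization parameter $\lambda$ below a data-dependent threshold $\lambda'$ gives exactly $\w^*$ \cite{Hastie,Rosset}. This is an instance of exact regularization \cite{MM,FT}.

Since $\lambda'$ is unknown, Molitor, Needell and Ward \cite{MNW} run the subgradient method in stages, lowering $\lambda$ and restarting from the average iterate after each stage. Their main theorem bounds the distance to $\w^*$ after $k$ updates, and gives the rate $O(k^{-1/6+\delta})$ for any $\delta>0$ when the parameters are chosen suitably. The proof passes through the regularized minimizers $\w_\lambda^*$ and has four lemmas. The first confines the iterates to a ball on which the objective is Lipschitz. The second is a function-value estimate for the averaged subgradient method. The third bounds the movement of $\w_\lambda^*$ by integrating a perturbation estimate from \cite{LS}. The fourth shows that the iterates keep up with this movement.

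Amini and Yousefian \cite{AY} also follow the regularization path, in their analysis of a projected incremental subgradient method. Apidopoulos et al.\ \cite{APRV} obtain faster rates for the hinge loss with algorithms that act on the dual problem. Samadi, Burbano and Yousefian \cite{SBY} bound the error of regularized proximal gradient methods relative to the limiting solution, and obtain linear rates under a sharpness condition when the regularization is below a threshold. These works concern other algorithms, and we know of no second proof of the theorem of \cite{MNW}.

\subsection{Contributions}

We give a proof that uses no regularization path, no perturbation estimate and no function values. Its starting point is that $-\mu\w^*$ is a subgradient of the hinge loss at $\w^*$ for $\mu=\min\{\lambda,\lambda'\}$. Comparing each subgradient used by the algorithm with this one shows that the error $e_s$ after $s$ stages satisfies
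\[
e_{s+1}\le \tfrac14\,(e_s+E_s),
\]
where $E_s$ is the bound to be proved. Since $E_s\le 2E_{s+1}$, the inequality $e_s\le E_s$ passes from each stage to the next.

The underlying one-step estimate is classical. Expanding a square and discarding the cross term by monotonicity is the method of Bruck \cite{Bruck}, and geometric convergence of constant-step subgradient methods to a neighborhood of the minimizer appears in \cite{NB,JM}. What we add is that the estimate can be centered at $\w^*$ even when $\lambda>\lambda'$, and that it then yields the bound of \cite{MNW}. The radii $R_s$ below and the final conversion from stages to updates are taken from \cite{MNW}.

The contraction requires the step size $\eta$ to satisfy $\lambda\eta\le1$. The original proof needs this condition too \cite[Lemma 2.2]{MNW}, but for some admissible parameters it fails in the first stages. We cover those stages with a separate calculation. As a by-product, we also show that the part of the error bound that depends on $\lambda'$ eventually decays geometrically.

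\subsection{Organization}

Section~\ref{sec:setup} describes the problem and the algorithm. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof} derives it from two lemmas. All lemmas are proved in Appendix~\ref{sec:lemmas}.

\section{Problem Setup}\label{sec:setup}

Let $\x_1,\dots,\x_n\in\mathbb{R}^d$ have labels $y_1,\dots,y_n\in\{-1,1\}$, and let $\norm{\cdot}$ be the Euclidean norm. Set
\[
\Loss(\w)=\frac1n\sum_{j=1}^n\max\{0,1-y_j\x_j^\top\w\},\qquad
F_\lambda(\w)=\frac\lambda2\norm{\w}^2+\Loss(\w),
\]
and $L=\frac2n\sum_{j=1}^n\norm{\x_j}$. Our hypothesis on the data is that of \cite{MNW}.

\begin{assumption}\label{ass:sep}
The equation $\Loss(\w)=0$ has a solution, and $\w^*$ is its solution of least norm. The number $\lambda'>0$ is such that $\w^*$ minimizes $F_\lambda$ whenever $0<\lambda\le\lambda'$.
\end{assumption}

Fix real parameters $0<p<1$, $r>2p$ and $s_0>2$ with $s_0^r\in\mathbb{N}$, and put
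\begin{gather*}
\epsilon_0=\frac{\log s_0-\log(s_0-1)}{\log s_0},\qquad
\alpha=\min\left\{\frac{r-2p}{2(1+\epsilon_0)},\,1-p\right\},\\
C=\max\left\{4,\ \tfrac12s_0^p(s_0-1)^\alpha\right\}.
\end{gather*}
Stage $s\ge0$ of Algorithm~\ref{algo} has regularization parameter, length and step size
\[
\lambda_s=(s_0+s)^{-p},\qquad t_s=(s_0+s)^r,\qquad
\eta_s=\frac{C(s_0+s-1)^{-\alpha}}{\sqrt{t_s}}.
\]
In \cite{MNW} each $t_s$ is treated as an integer. To allow every real $r>2p$, we let stage $s$ compute and average $N_s=\lfloor t_s\rfloor$ iterates. This changes nothing when $t_s$ is an integer.

\begin{algorithm}
\caption{The homotopic subgradient method of \cite{MNW}}\label{algo}
\begin{algorithmic}
\State $\barw_0=\bm{0}$
\For{$s=0,1,2,\dots$}
  \State $\w_0=\barw_s$
  \For{$i=0,\dots,N_s-1$}
    \State $\g_i=-\frac1n\sum_{j:\,y_j\x_j^\top\w_i\le1}y_j\x_j$
    \State $\w_{i+1}=(1-\lambda_s\eta_s)\w_i-\eta_s\g_i$
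  \EndFor
  \State $\barw_{s+1}=\frac1{N_s}\sum_{i=1}^{N_s}\w_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Each $\g_i$ belongs to the subdifferential $\partial\Loss(\w_i)$. The following lemma contains everything we use about the hinge loss.

\begin{lemma}\label{lem:sub}
Under Assumption~\ref{ass:sep}, $\norm{\w^*}\le L/(2\lambda')$. Moreover, for all $\w\in\mathbb{R}^d$, $\g\in\partial\Loss(\w)$ and $0<\mu\le\lambda'$,
\[
\norm{\g}\le \frac L2,\qquad
\norm{\g+\mu\w^*}\le \frac L2,\qquad
(\g+\mu\w^*)^\top(\w-\w^*)\ge0.
\]
\end{lemma}

\section{Main Results}\label{sec:main}

For $s\ge1$, computing $\barw_s$ takes $k=N_0+\dots+N_{s-1}$ updates, and we write $\z_k=\barw_s$. The following is Theorem 3.1 of \cite{MNW}.

\begin{theorem}\label{thm:conv}
Let $0<p<1$, $r>2p$ and $s_0>2$ with $s_0^r\in\mathbb{N}$. Under Assumption~\ref{ass:sep}, Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:main}
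\norm{\z_k-\w^*}\le CL\big((r+1)k\big)^{-\frac{\alpha(1-\epsilon_0)}{r+1}}
+\frac{L}{2(\lambda')^2}\big((r+1)k\big)^{-\frac{p}{r+1}}.
\end{equation}
In particular, with $c=\min\{\alpha(1-\epsilon_0),p\}/(r+1)$,
\[
\norm{\z_k-\w^*}\le\left(C+\frac1{2(\lambda')^2}\right)L\,(r+1)^{-c}k^{-c}.
\]
\end{theorem}

For $p=1/2$ and $r=2$, the exponent $c$ tends to $1/6$ as $s_0\to\infty$. The proof gives more once the regularization has passed the threshold. Define
\[
R_s=CL(s_0+s-1)^{-\alpha}=L\eta_s\sqrt{t_s}.
\]

\begin{corollary}\label{cor:late}
In the setting of Theorem~\ref{thm:conv}, let $s_1$ be a stage with $\lambda_{s_1}\le\lambda'$ and $\lambda_{s_1}\eta_{s_1}\le1$. Then for all $s\ge s_1$,
\[
\norm{\barw_s-\w^*}\le R_s+4^{-(s-s_1)}\frac{L}{2\lambda'}.
\]
Hence $\norm{\z_k-\w^*}=O(k^{-\alpha/(r+1)})$ for fixed data and parameters.
\end{corollary}

For $r=2$ this exponent is $(1-p)/(3+3\epsilon_0)$, which is close to $1/3$ when $p$ is small and $s_0$ is large. The gain is only asymptotic, because $s_0+s_1\ge(\lambda')^{-1/p}$.

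\section{Proof of Theorem~\ref{thm:conv}}\label{sec:proof}

The proof is an induction over the stages. Lemma~\ref{lem:contract} supplies the inductive step and Lemma~\ref{lem:start} supplies the base cases.

\subsection{Useful lemmas}

We first record two properties of the schedule. Since $s_0>2$, we have $0<\epsilon_0<1$, and so $0<\alpha\le\min\{r/2-p,1\}$. Writing $m=s_0+s$, we obtain
\begin{gather}
\lambda_s\eta_st_s=C(m-1)^{-\alpha}m^{r/2-p}\ge4,\label{eq:long}\\
\max\left\{\frac{R_s}{R_{s+1}},\frac{\lambda_s}{\lambda_{s+1}}\right\}\le\frac{m}{m-1}\le2.\label{eq:slow}
\end{gather}
By \eqref{eq:long}, a stage is long enough to divide its initial error by four, up to one term due to the step size and one due to the regularization.

\begin{lemma}\label{lem:contract}
Let $\beta_s=\max\{0,1-\lambda'/\lambda_s\}\norm{\w^*}$. If $\lambda_s\eta_s\le1$, then
\[
\norm{\barw_{s+1}-\w^*}\le\tfrac14\norm{\barw_s-\w^*}+\tfrac14R_s+\beta_s.
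\]
\end{lemma}

The product $\lambda_s\eta_s$ decreases to zero, so the hypothesis can fail only for an initial run of stages. During that run the radii are large, and a bound on the norm of the average is enough.

\begin{lemma}\label{lem:start}
If $\lambda_s\eta_s>1$, then $\norm{\barw_{s+1}}\le\frac34R_{s+1}$ and $\lambda_{s+1}R_{s+1}\ge L/2$.
\end{lemma}

\begin{remark}
Lemma~\ref{lem:start} is not needed if $s_0^{p+r/2}\ge4$, since then $\lambda_0\eta_0\le1$. This includes the choice $p=1/2$, $r=2$, $s_0\ge3$ used in the experiments of \cite{MNW}. It is needed for the theorem as stated: $p=1/4$, $r=1$ and $s_0=3$ give $\lambda_0\eta_0\approx1.55$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
We show that for every $s\ge0$,
\begin{equation}\label{eq:stage}
e_s:=\norm{\barw_s-\w^*}\ \le\ E_s:=R_s+\frac{L\lambda_s}{2(\lambda')^2}.
\end{equation}
Apply the inequality $1\le x/4+1/x$ with $x=\lambda'/\lambda_s$ and with $x=\lambda_s/\lambda'$. As $\norm{\w^*}\le L/(2\lambda')$, this gives, respectively,
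\begin{equation}\label{eq:amgm}
\norm{\w^*}\le\frac{L}{8\lambda_s}+\frac{L\lambda_s}{2(\lambda')^2}
\qquad\text{and}\qquad
\beta_s\le\frac14\cdot\frac{L\lambda_s}{2(\lambda')^2}.
\end{equation}

By the first bound and the triangle inequality, \eqref{eq:stage} holds whenever $\norm{\barw_s}\le\frac34R_s$ and $\lambda_sR_s\ge L/2$. This covers $s=0$, by the definition of $C$. By Lemma~\ref{lem:start}, it also covers the index $s+1$ whenever $\lambda_s\eta_s>1$. If instead $\lambda_s\eta_s\le1$ and $e_s\le E_s$, then Lemma~\ref{lem:contract}, the second bound in \eqref{eq:amgm}, and \eqref{eq:slow} give
\[
e_{s+1}\le\tfrac14(e_s+E_s)\le\tfrac12E_s\le E_{s+1}.
\]
This proves \eqref{eq:stage}.

It remains to express $E_s$ in terms of $k$. With $m=s_0+s$,
\[
k\le\int_{s_0}^{m}x^r\,dx\le\frac{m^{r+1}}{r+1}
\qquad\text{and}\qquad
\frac{m}{m-1}\le\frac{s_0}{s_0-1}=s_0^{\epsilon_0}\le m^{\epsilon_0}.
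\]
Thus $m\ge((r+1)k)^{1/(r+1)}$ and $R_s\le CLm^{-\alpha(1-\epsilon_0)}$. Since $\lambda_s=m^{-p}$, \eqref{eq:stage} implies \eqref{eq:main}. The last assertion follows because $(r+1)k\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:late}]
The case $s=s_1$ follows from \eqref{eq:stage}. For $s\ge s_1$ we have $\beta_s=0$, so Lemma~\ref{lem:contract} and \eqref{eq:slow} give $e_{s+1}-R_{s+1}\le\frac14(e_s-R_s)$. This proves the bound. It follows that $e_s=O((s_0+s)^{-\alpha})$, and $s_0+s\ge k^{1/(r+1)}$ gives the rate.
\end{proof}

\section{Conclusion}

The convergence theorem of \cite{MNW} follows from a contraction toward the fixed point $\w^*$: each stage divides the inherited error by four, while the target bound shrinks by a factor of at most two. The hinge loss enters only through Lemma~\ref{lem:sub}. The same proof therefore applies to any choice of subgradients, and to any convex loss for which the inequalities of that lemma hold.

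\appendix

\section{Lemma Proofs}\label{sec:lemmas}

The only result we quote is the sum rule $\partial(f_1+f_2)=\partial f_1+\partial f_2$ for convex functions $f_1,f_2:\mathbb{R}^d\to\mathbb{R}$ \cite[Theorem 23.8]{Rock}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:sub}}

\begin{proof}
By the sum rule, every subgradient of $\Loss$ has the form $-\frac1n\sum_jc_jy_j\x_j$ with all $c_j\in[0,1]$. Any such vector, and any difference of two such vectors, has norm at most $L/2$. Since $\w^*$ minimizes $F_\mu$, the sum rule also gives $-\mu\w^*\in\partial\Loss(\w^*)$. The three norm bounds follow, with $\mu=\lambda'$ for the bound on $\norm{\w^*}$. Finally, the subgradient inequalities at $\w$ and at $\w^*$ give
\[
\g^\top(\w-\w^*)\ge\Loss(\w)-\Loss(\w^*)\ge(-\mu\w^*)^\top(\w-\w^*).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:contract}}

\begin{proof}
Drop the index $s$ from $\lambda_s,\eta_s,t_s,N_s,\beta_s$. Put $q=1-\lambda\eta\in[0,1)$, $\sigma=R_s/4$ and $\mu=\min\{\lambda,\lambda'\}$. In terms of $\uu_i=\w_i-\w^*$ and $\dd_i=\g_i+\mu\w^*$, the update reads
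\[
\uu_{i+1}=(q\uu_i-\eta\dd_i)-\eta(\lambda-\mu)\w^*,
\]
and the last term has norm $(1-q)\beta$. By Lemma~\ref{lem:sub} and \eqref{eq:long},
\[
\dd_i^\top\uu_i\ge0
\qquad\text{and}\qquad
\eta^2\norm{\dd_i}^2\le\frac{\eta^2L^2}{4}=\frac{4\sigma^2}{t}\le(1-q)\sigma^2.
\]

We claim that
\begin{equation}\label{eq:inner}
\norm{\uu_i}\le q^i\norm{\uu_0}+\beta+\sigma\qquad(0\le i\le N).
\end{equation}
This is clear for $i=0$. If it holds for $i$, then with $\xi=q^i\norm{\uu_0}+\beta$,
\[
\norm{q\uu_i-\eta\dd_i}^2\le q^2(\xi+\sigma)^2+(1-q)\sigma^2\le(q\xi+\sigma)^2,
\]
where the second inequality follows by expanding and using $q^2\le q$. Hence $\norm{\uu_{i+1}}\le q\xi+\sigma+(1-q)\beta$, which is \eqref{eq:inner} for $i+1$.

By \eqref{eq:long}, $N(1-q)\ge(t-1)(1-q)\ge3+q\ge4q$. Therefore
\[
\frac1N\sum_{i=1}^Nq^i\le\frac{q}{N(1-q)}\le\frac14,
\]
and averaging \eqref{eq:inner} over $i=1,\dots,N$ proves the lemma.
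\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:start}}

\begin{proof}
Write $m=s_0+s$, $N=N_s$ and $q=1-\lambda_s\eta_s<0$. The integer $s_0^r$ exceeds $1$, so $N\ge s_0^r\ge2$. Since $\alpha\le r/2$,
\begin{equation}\label{eq:eta}
\frac{L\eta_s}{R_{s+1}}=\Big(\frac{m}{m-1}\Big)^{\alpha}m^{-r/2}\le(m-1)^{-r/2}\le
\begin{cases}1,&s=0,\\ 1/\sqrt2,&s\ge1.\end{cases}
\end{equation}
Together with \eqref{eq:slow}, this gives $\lambda_{s+1}R_{s+1}\ge\frac12\lambda_sL\eta_s>L/2$.

For the bound on $\barw_{s+1}$, let $P_j=1+q+\dots+q^{j-1}$. Unrolling the updates and averaging gives
\begin{equation}\label{eq:unroll}
\barw_{s+1}=\frac{qP_N}{N}\,\barw_s-\frac{\eta_s}{N}\sum_{j=1}^NP_j\,\g_{N-j}.
\end{equation}
We must have $C=4$, since otherwise $\lambda_s\eta_s\le\lambda_0\eta_0=1/(2\sqrt{t_0})<1$. Thus
\[
1-q\le\frac{4(m-1)^{-(\alpha+p)}}{\sqrt N}\le\frac4{\sqrt N}.
\]
For $s\ge1$ this improves to $1-q\le\sqrt{12/N}$, because $\alpha+p\ge\min\{r/4,1\}$ and so $(m-1)^{\alpha+p}\ge s_0^{\alpha+p}\ge2^{1/4}$.

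We deduce that $|P_j|\le3/2$ for all $j\le N$, and that for $s\ge1$ we have $|P_j|\le1$ and $|qP_N|\le N/3$. There are three cases.
\begin{itemize}
\item If $N\ge3$ and $q\ge-1$, then $P_1=1$ and $P_{j+1}=1+qP_j$ give $0\le P_j\le1$.
\item If $N=2$, then $q\ge-2$, so $|P_2|=|1+q|\le1$. For $s\ge1$ we have $q\ge1-\sqrt6>-1.45$, so $|qP_2|\le1.45\cdot0.45<2/3$.
\item Otherwise $N=3$, $s=0$ and $-4/3\le q<-1$, so $|P_j|\le13/9$.
\end{itemize}

We now induct on $s$, using \eqref{eq:eta}, \eqref{eq:unroll} and $\norm{\g_i}\le L/2$. For $s=0$ we have $\barw_0=\bm{0}$, so $\norm{\barw_1}\le\frac34L\eta_0\le\frac34R_1$. For $s\ge1$ we also have $\lambda_{s-1}\eta_{s-1}>1$, so $\norm{\barw_s}\le\frac34R_s$ by induction. Moreover $R_s\le\frac32R_{s+1}$ by \eqref{eq:slow}, since $m>3$. Hence
\[
\norm{\barw_{s+1}}\le\frac13\norm{\barw_s}+\frac{L\eta_s}{2}
\le\Big(\frac38+\frac1{2\sqrt2}\Big)R_{s+1}\le\frac34R_{s+1}.\qedhere
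\]
\end{proof}

\end{document}
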